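# On the Cost of Stopping Learning in Bernoulli Bandits: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the discounted Bernoulli bandit with $M$ arms and Beta priors. Bhulai and Koole bounded the reward that is lost when the posterior of each arm is frozen after $N$ observations. Their bound is of order $(M/N)^{1/3}$ per epoch.

We give a short proof of a bound of order $(M/N)^{1/2}$. The true and the frozen posterior means are followed along one sample path, where their difference is a martingale with a small second moment. The main theorem of Bhulai and Koole follows for every initial state in which some arm is not yet frozen. If all arms start frozen, the printed statement can fail. We give a counterexample and a correction that holds in all states.

**Keywords:** Bernoulli bandit, finite state approximation, martingale.

## 1 Introduction

The Bernoulli bandit is a basic model of learning while acting. A decision maker repeatedly chooses among projects with unknown success probabilities, and each choice brings both a reward and an observation. Since observations accumulate without end, the dynamic program has infinitely many states. It becomes finite if only the first $N$ observations of each project are recorded, and one wants to know what this costs.

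Bhulai and Koole [1] bounded this cost. They use an induction on value iteration to show that information is beneficial, and pass to a model with full information. They then dominate that model by one with two-point distributions, and finish with a second induction that has three cases. We know of no other proof of their theorem.

Kolter and Ng [5] and Ross et al. [7] cap the counts in more general Bayesian control problems, using the fact that one observation moves a posterior mean by $O(1/N)$. Adding these moves in absolute value costs an extra factor of the horizon, and so does not give the theorem of [1]. Guha and Munagala [3] exploit the classical martingale property of posterior means in approximation algorithms for bandits. Guha [2] uses mean squared errors to bound the loss from truncating experiments in a problem with a single terminal selection.

In this paper we add the moves in mean square. The proof consists of one telescoping sum and one variance computation, both standard devices. It needs no value iteration, intermediate model or tail estimate. From [1] we keep the idea that a variance of order $1/N$ controls the loss, and the observation that a stationary policy never leaves a frozen project.

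The statements in [1] need a correction for projects that are frozen from the start. Corollary 3.4 recovers their bounds, and Section 4 shows that some correction is unavoidable.

## 2 Problem formulation

Let $\mathcal A=\{1,\dots,M\}$ be the set of projects. A state $s=(x_1,y_1,\dots,x_M,y_M)\in\mathbb N_0^{2M}$ lists the numbers of successes and failures observed so far. We call $x_i+y_i$ the *level* of project $i$. A selection of project $a$ succeeds with probability

$$r(s,a)=\frac{x_a+1}{x_a+y_a+2},$$

which is the mean of its Beta posterior and also the expected reward. A success raises $x_a$ by one, and a failure raises $y_a$ by one.

A policy $\pi$ chooses the action $A_t$ at epoch $t=1,2,\dots$ as a function of the history $(S_1,A_1,\dots,S_t)$. For a discount factor $\lambda\in(0,1)$ and initial state $S_1=s$, put

$$R^\pi(s)=\mathbb E\sum_{t\ge1}\lambda^{t-1}r(S_t,A_t),\qquad R(s)=\sup_\pi R^\pi(s).$$

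Fix $N\ge1$. The *frozen model* differs in one respect: selecting a project at level $N$ leaves the state unchanged. Its state space $\underline{\mathcal S}$ consists of the states with all levels at most $N$. Write $\underline p$ for its transition probabilities and $\underline R$ for its optimal reward. As in every finite discounted Markov decision problem (Puterman [6], Section 6.2),

$$\underline R(s)=\max_{a\in\mathcal A}\Big\{r(s,a)+\lambda\sum_{s'}\underline p(s'\mid s,a)\,\underline R(s')\Big\}.\tag{1}$$

Let $f(s)$ be a maximizing action. For $s\in\underline{\mathcal S}$ define

$$d=\min_i\,(N-x_i-y_i),\qquad l(s)=\#\{i: x_i+y_i<N\}.$$

The factor $\max_i\lambda^{N-(x_i+y_i)}$ in [1] is then $\lambda^d$.

## 3 The value of information

Run any policy in the original model from $s\in\underline{\mathcal S}$. Alongside $S_t$, keep a second record $\underline S_t$ that starts at $s$ and omits the outcomes of all selections made at level $N$ or higher. A project below level $N$ has the same counts in both records. Hence, given the history, $\underline S_{t+1}$ has distribution $\underline p(\cdot\mid\underline S_t,A_t)$.

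We compare the two records through the vector $D_t\in\mathbb R^M$ with coordinates

$$D_t(i)=r(S_t,i)-r(\underline S_t,i).$$

The first lemma reduces the problem to this vector.

**Lemma 3.1.** *Every policy $\pi$ satisfies*

$$R^\pi(s)-\underline R(s)\le\sum_{t\ge1}\lambda^{t-1}\,\mathbb E D_t(A_t),$$

*with equality for the policy $A_t=f(\underline S_t)$.*

*Proof.* By (1),

$$\mathbb E\,r(\underline S_t,A_t)\le\mathbb E\,\underline R(\underline S_t)-\lambda\,\mathbb E\,\underline R(\underline S_{t+1}),$$

with equality if $A_t=f(\underline S_t)$. Multiply by $\lambda^{t-1}$ and sum over $t$. The left side becomes $R^\pi(s)-\sum_t\lambda^{t-1}\mathbb ED_t(A_t)$. The right side telescopes to $\underline R(s)$, because $\underline R$ is bounded. □

The second lemma shows that $D_t$ stays small in Euclidean norm at all times.

**Lemma 3.2.** *Under every policy, $D_t$ is a martingale, $D_t=0$ for $t\le d+1$, and $\mathbb E\|D_t\|^2\le\frac{M}{4(N+2)}$.*

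*Proof.* Condition on the history at epoch $t$. Let $n$ be the level of project $A_t$, let $m=r(S_t,A_t)$, and let $\xi\in\{0,1\}$ be the outcome, which has mean $m$. If $n<N$, then $D_{t+1}=D_t$. This is the case for $t\le d$, and $D_1=0$. If $n\ge N$, then only coordinate $A_t$ changes, and it changes by

$$\frac{(n+2)m+\xi}{n+3}-m=\frac{\xi-m}{n+3}.\tag{2}$$

This increment has mean zero and variance at most $1/(4(n+3)^2)$. Martingale increments are orthogonal, and each project is selected at most once at each level. Therefore

$$\mathbb E\|D_t\|^2\le M\sum_{n\ge N}\frac1{4(n+3)^2}\le\frac M{4(N+2)}.\qquad\square$$

Both sides of the main bound now follow.

**Theorem 3.3.** *For all $s\in\underline{\mathcal S}$,*

$$0\le R(s)-\underline R(s)\le\frac{\lambda^{d+1}}{1-\lambda}\,\varepsilon,\qquad\text{where }\ \varepsilon=\min\Big\{1,\sqrt{\tfrac M{4(N+2)}}\Big\}.$$

*Proof.* We have $D_t(A_t)\le\min\{1,\|D_t\|\}$, so Lemma 3.2 and the Cauchy–Schwarz inequality give $\mathbb ED_t(A_t)\le\varepsilon$. The terms with $t\le d+1$ in Lemma 3.1 vanish, and summing the others gives the upper bound.

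For the lower bound take $A_t=f(\underline S_t)$. Once this policy selects a project at level $N$, the record $\underline S_t$ stops changing, and the same project is selected forever. Thus $D_t(i)=0$ for $i\ne A_t$, and $\mathbb ED_t(A_t)=\sum_i\mathbb ED_t(i)=0$. By Lemma 3.1 this policy earns exactly $\underline R(s)$. □

It remains to put the result in the form used by Bhulai and Koole. Their two upper bounds are

$$R(s)-\underline R(s)\le\frac{\lambda^d}{1-\lambda}\Big[\delta+\frac{l}{\delta^2(N+3)}\Big],\tag{3}$$

$$R(s)-\underline R(s)\le\frac{\lambda^d}{1-\lambda}\sqrt[3]{\frac{27\,l}{4(N+3)}}.\tag{4}$$

Their main theorem [1, Theorem 3.4] asserts (3) for $l=l(s)$ and $0<\delta<1/(N+2)$. Its optimized form [1, Theorem 3.5] asserts (4) for $l=l(s)$, with the constant written as $\sqrt[3]2+\sqrt[3]{1/4}=\sqrt[3]{27/4}$.

**Corollary 3.4.** *Let $s\in\underline{\mathcal S}$.*

*(a) If $l(s)\ge1$, then Theorem 3.4 of [1] holds as printed, for every $M$.*

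*(b) Bounds (3) and (4) hold for all $\delta>0$ and all $l\ge M/20$. In particular, they always hold with $l=M$, and they hold with $l=l(s)$ when $M\le20\,l(s)$.*

*(c) Suppose that the projects starting at level $N$ are regarded as known, so that their counts stay fixed in both models. Then (3) and (4) hold with $l=l(s)$ for all $s$, $M$ and $\delta>0$.*

*Proof.* (a) The bracket in (3) exceeds $(N+2)^2/(N+3)>1\ge\varepsilon$.

(b) Since $N\ge1$,

$$\varepsilon^3\le\varepsilon^2\le\frac M{3(N+3)}\le\frac{27\,l}{4(N+3)},$$

which gives (4). The inequality of arithmetic and geometric means, applied to $\delta/2$, $\delta/2$ and $l/(\delta^2(N+3))$, shows that (4) implies (3).

(c) Known projects contribute no increments to $D_t$. So Lemma 3.2, Theorem 3.3 and part (b) hold with $l(s)$ in place of $M$. □

This completes the proof. We add two extensions, neither of which is needed above.

*Many projects.* In Theorem 3.3 one may replace $M$ by $2\ln M$, using the usual exponential bound for a maximum. Hoeffding's lemma [4] states that $\mathbb Ee^{uX}\le e^{u^2c^2/8}$ if $X$ has mean zero and lies in an interval of length $c$. Let $Q_t(i)\le1/(N+2)$ be the sum of $(n+3)^{-2}$ over the levels $n\ge N$ at which project $i$ was selected before epoch $t$. By (2), $\exp(uD_t(i)-u^2Q_t(i)/8)$ is a supermartingale starting at $1$. Jensen's inequality then gives

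$$e^{u\,\mathbb ED_t(A_t)}\le\sum_i\mathbb Ee^{uD_t(i)}\le Me^{u^2/(8(N+2))}.$$

Optimizing over $u>0$ yields $\mathbb ED_t(A_t)\le\sqrt{2\ln M/(4(N+2))}$, as claimed. By the proof of part (b), both (3) and (4) therefore hold with $l=l(s)$, for all $\delta>0$, whenever $M\le e^{10\,l(s)}$.

*Full information.* The upper model of [1] can be treated in the same way. There, once project $i$ is at level $N$, its parameter $z_i$ is drawn from its Beta posterior, revealed, and used as its expected reward. Put $D_t(i)=z_i-r(\underline S_t,i)$ for such projects and $D_t(i)=0$ for the others. Lemma 3.1 is unchanged, $D_t=0$ for $t\le d$, and the variance of the Beta distribution gives $\mathbb ED_t(i)^2\le1/(4(N+3))$. So the optimal expected reward of that model exceeds $\underline R(s)$ by at most $\frac{\lambda^d}{1-\lambda}\sqrt{M/(4(N+3))}$.

## 4 Examples and numerical results

In this section we show why the printed statements need a correction, and then compare the bounds numerically.

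The proof in [1] assigns the fixed reward $r(s,i)+\delta$ to a project at level $N$. The possibility of a larger parameter is paid for at the step from level $N-1$ to level $N$. A project that starts at level $N$ never takes this step, so its uncertainty is left out. This is harmless in the setting of Corollary 3.4(c), but not in general.

**Example 4.1** (Theorem 3.4 of [1] can fail when $l(s)=0$). Take two projects at level $N$ with the same mean $m$, so that $\underline R(s)=m/(1-\lambda)$. Select project 1 once. Keep it forever after a success, and otherwise use project 2 forever. By (2), the mean of a project is a martingale, and the first success raises it by $(1-m)/(N+3)$. Hence

$$R(s)-\underline R(s)\ge\frac\lambda{1-\lambda}\,\frac{m(1-m)}{N+3}>0.$$

With $l=0$, the right side of (3) is $\delta/(1-\lambda)$, which is smaller than this for small $\delta$.

**Example 4.2** (Theorem 3.5 of [1] can fail when $M$ is exponential in $l(s)$). Let $l\ge1$, $N=54\,l$ and $L=16^{N+1}$. Take $l$ projects with counts $(0,N-1)$ and $L$ projects with counts $(0,N)$. All rewards in the frozen model are at most $2/(N+2)<0.04$.

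In the original model, select each of the $L$ projects $K=3N+2$ times, and then keep one with the highest mean forever. Independently, each of them has $K$ successes with probability

$$\prod_{j=1}^K\frac j{N+1+j}=\binom{4N+3}{K}^{-1}\ge\frac2L,$$

and in that case its mean becomes $3/4$. Thus

$$(1-\lambda)R(s)\ge\tfrac34(1-e^{-2})\lambda^{KL}>0.64\,\lambda^{KL}.$$

For $\lambda$ close to one, $(1-\lambda)(R(s)-\underline R(s))$ exceeds $1/2$. The cube root in (4) is less than $1/2$. So the range $M\le e^{10\,l(s)}$ found in Section 3 is best possible up to the constant in the exponent.

Finally, consider the initial state without observations, which is the one used for the computations in [1] and needs no correction. Here $d=N$ and $l(s)=M$. Always selecting the same project shows that $R(s)\ge1/(2(1-\lambda))$. Theorem 3.3 therefore gives

$$\frac{R(s)-\underline R(s)}{R(s)}\le\lambda^{N+1}\sqrt{\frac M{N+2}}.$$

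The table lists the least $N$ for which this bound is below $10^{-3}$. The values in parentheses come from (4) with the same lower bound on $R(s)$.

| $\lambda$ | $M=2$ | $M=3$ |
|---|---|---|
| 0.7 | 16 (21) | 16 (22) |
| 0.8 | 25 (33) | 26 (34) |
| 0.9 | 50 (67) | 51 (69) |
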